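\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}

\title{Sharp bounds for BDDC preconditioners of the cardiac\\ cell-by-cell model with thin extracellular clefts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower and upper bounds are proved for Balancing Domain Decomposition by Constraints (BDDC) preconditioners for composite Discontinuous Galerkin discretizations of the cardiac cell-by-cell model, without assuming that the extracellular space is shape regular. The tissue is any arrangement of shape-regular convex polytopal cells of size $H$ in a bath, with comparable conductivities and a matching quasi-uniform mesh of size $h$. The primal constraints are arbitrary. The scaling is any linear map that passes no information across the extracellular space, as is the case for $\rho$-scaling and deluxe scaling. We show that the least number of constraints that keeps the largest eigenvalue below a prescribed, sufficiently large value is an explicit membrane integral involving the local cleft width and the time step. This holds up to constant factors and a remainder per cell of order at most $1+\log(H/h)$ in two dimensions and $H/h$ in three. Deluxe scaling attains the bound. For cells separated by clefts of uniform width $\delta$ and a large enough fixed number of constraints per cell, the best condition number is of order $1+H^2/(\delta(H+\ell))$, where $\ell$ is proportional to the time step. For a planar array of square cells with equal conductivities, we also find the exact order for $\rho$-scaling with corner constraints, and we show that one more entry in each row of the scaling gives a bound independent of $\delta$.
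\end{abstract}

\section{Introduction}

This paper determines how far the convergence theory of Balancing Domain Decomposition by Constraints (BDDC) for the cardiac cell-by-cell model extends to tissue in which cells are separated by thin layers of extracellular fluid, called clefts. The cell-by-cell, or EMI, model \cite{emi} resolves each cell and the space around it, so such geometries are among its natural applications.

Huynh, Chegini, Pavarino, Weiser and Scacchi \cite{source} constructed a BDDC preconditioner \cite{dohrmann} for composite Discontinuous Galerkin (DG) discretizations of this model, building on \cite{dgs13,dgs15}. Each cell is a subdomain, and the whole extracellular space is one further subdomain. In two dimensions, with vertex constraints and $\rho$-scaling, their estimate gives
\begin{equation}\label{eq:source}
\kappa\le C\Big(1+\frac{2\sigma_M\tau}{C_m h}\Big)\Big(1+\log\frac Hh\Big)^2 .
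\end{equation}
Here $\tau$ is the time step, $\sigma_M$ the largest conductivity and $C_m$ the membrane capacitance. Later work treats three dimensions \cite{goebel}, mixed finite elements \cite{chu}, and other preconditioners \cite{benedusi,gdsw}.

The BDDC analyses in \cite{chu,goebel,source} assume that all subdomains are shape regular, including the extracellular ones. This excludes a cleft whose width $\delta$ is much smaller than the cell size $H$. The constants in the theory for irregular subdomains \cite{krw} also degenerate as $\delta/H\to0$. One might hope to recover a bound like \eqref{eq:source} with deluxe scaling \cite{dw,dgs15} and a few well-chosen constraints. We prove that this is impossible, and we compute how many constraints are needed.

We consider arbitrary arrangements of shape-regular convex polytopal cells in a bath, in dimension $d=2,3$, with comparable conductivities and a matching quasi-uniform mesh (Assumption~\ref{ass}). Cells may touch, so gap junctions are included. We allow all linear primal constraints and all \emph{cellwise} scalings, for which a mismatch on the membrane of a cell changes only values on the boundary of that cell. Let $\delta(x)$ be the distance from a membrane point to the nearest other cell, and let $\ell=\tau\sigma_0/C_m$, with $\sigma_0$ the extracellular conductivity. The results are as follows.
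\begin{itemize}
\item For $\Lambda$ above a fixed constant, the least number of constraints for which the largest eigenvalue is at most $\Lambda$ is comparable to
\[
\int_{\text{membranes}}\Big(h+\Lambda\delta(x)+\sqrt{\Lambda\ell\,\delta(x)}\Big)^{1-d}\,ds ,
\]
up to a remainder per cell of order at most $1+\log(H/h)$ if $d=2$ and $H/h$ if $d=3$. Deluxe scaling with explicit constraints attains this number (Theorem~\ref{thm:main}). No constant depends on the number of cells or on the shape of the extracellular space.
\item For separated cells with clefts of uniform width $\delta$, the remainder plays no role. With $q\ge q_0$ constraints per cell, the best condition number is of order
\[
1+\frac{H_q^2}{\delta\,(H_q+\ell)},\qquad H_q=Hq^{-1/(d-1)}
\]
(Corollary~\ref{cor:uniform}). The lower bound on the largest eigenvalue also holds with gap junctions.
\item On a planar array of square cells with equal conductivities, $\rho$-scaling with corner constraints has condition number of order $(H/\delta)(L+\ell/h)$, where $L=1+\log(H/h)$. A scaling that also couples each node to its mirror image across the cleft has condition number at most $CL(L+\ell/h)$ (Theorem~\ref{thm:square}). Thus the restriction to cellwise scalings is essential.
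\end{itemize}

Lower bounds for particular substructuring methods on regular subdomains were proved by Brenner and Sung \cite{bs}. Adaptive BDDC methods select constraints from eigenvalue problems \cite{ms,pd}, and Pechstein and Dohrmann \cite{pd} proved optimality properties of deluxe scaling for the local eigenvalue problems that bound the condition number from above. Theorem~\ref{thm:main} concerns the actual spectrum and expresses the optimum through the geometry. Its mechanism is that functions even across a thin gap have little energy while odd ones have much, which is familiar from the theory of nearly touching inclusions \cite{bt}. Averages over parts of faces were used as constraints in \cite{bmn}.

Section~\ref{sec:model} describes the model and the geometry. Section~\ref{sec:bddc} defines the preconditioners and collects the tools. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:square} treats the array of square cells, and Section~\ref{sec:concl} lists what remains open.

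\section{The cell-by-cell model}\label{sec:model}

A bounded connected polytopal domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, contains $N\ge2$ cells $\Omega_1,\dots,\Omega_N$. The rest of $\Omega$ is the extracellular space $\Omega_0$. The outer boundary is insulated, and the potentials satisfy
\[
-\dive(\sigma_i\nabla u_i)=0\ \text{ in }\Omega_i,\qquad
-n_i^T\sigma_i\nabla u_i=C_m\partial_t(u_i-u_j)+I_{ij}\ \text{ on }\partial\Omega_i\cap\partial\Omega_j ,
\]
where $I_{ij}$ is an ionic or gap junction current.

\begin{assumption}\label{ass}
\emph{(i)} The cells are pairwise disjoint open convex polytopes with a bounded number of faces. For a fixed $\gamma\in(0,1)$ and some points $o_i$,
\[
B(o_i,\gamma H)\subset\Omega_i\subset B(o_i,H),\qquad \dist(\Omega_i,\partial\Omega)\ge H .
\]
\emph{(ii)} One conforming, shape-regular, quasi-uniform simplicial mesh of $\Omega$, with maximal diameter $h\le H$, resolves all cells.
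\emph{(iii)} The conductivities $\sigma_0,\dots,\sigma_N$ are positive constants with bounded ratios.
\end{assumption}

The constants $c$, $C$ and those hidden in $\lesssim$, $\gtrsim$, $\sim$ depend only on $\gamma$ and the other bounds in Assumption~\ref{ass}. They do not depend on $N$, $H$, $h$, $\tau$, $\Lambda$ or the positions of the cells.

\subsection{Time and space discretization}

Let $V_i$ be the space of continuous piecewise linear functions on $\overline\Omega_i$. For $i>j\ge0$, the \emph{interface} $E_{ij}$ is the union of the closed mesh facets separating $\Omega_i$ from $\Omega_j$, and $\jump u=u_i-u_j$ on it. We call $E_{i0}$ a \emph{membrane} and $E_{ij}$, $j\ge1$, a \emph{junction}. We set $\Gamma_0=\bigcup_iE_{i0}$. A \emph{cross node} is a node in the closure of at least three subdomains. All other interface nodes are \emph{ordinary}, and each lies on exactly one interface.

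As in \cite{source}, the currents $I_{ij}$ are treated explicitly and the diffusion implicitly. After division by $C_m$, the matrix of a time step has the quadratic form
\begin{equation}\label{eq:energy}
|u|_S^2=a(u)+\sum_E\|\jump u\|_{L^2(E)}^2,\qquad
a(u)=\sum_{i=0}^N\frac{\tau\sigma_i}{C_m}\,|u_i|_{H^1(\Omega_i)}^2 ,
\end{equation}
where $E$ runs over the interfaces. Its kernel consists of the global constants. All coefficients of $a$ are comparable to the length $\ell=\tau\sigma_0/C_m$.

\subsection{The cleft width}

For $x\in\partial\Omega_i$, $i\ge1$, let $\delta(x)$ be the distance from $x$ to the union of the other cells. Given $\Lambda\ge1$, set
\[
R(x)=\min\Big\{H,\ \Lambda\delta(x)+\sqrt{\Lambda\ell\,\delta(x)}\Big\},\qquad R_i=h+\min_{\partial\Omega_i}R .
\]
The main term and the remainder in our estimates are
\begin{equation}\label{eq:IB}
\cI(\Lambda)=\int_{\Gamma_0}(h+R)^{1-d}\,ds,\qquad
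\cB(\Lambda)=\sum_{i=1}^N\cB_i,\qquad
\cB_i=\begin{cases}\log(2+H/R_i),&d=2,\\ H/R_i,&d=3.\end{cases}
\end{equation}
The truncation of $R$ at $H$ changes $\cI$ by $O(N)$, and $N\lesssim\cB$. Multiplying $\Lambda$ by a fixed constant changes $\cI$ and $\cB$ by bounded factors.

Let $\eta(r)$ be the solution of $\Lambda\eta+\sqrt{\Lambda\ell\eta}=r$. For $r<H$, the condition $R(x)\le r$ is equivalent to $\delta(x)\le\eta(r)$. One of the two terms in the equation is at least $r/2$, so
\begin{equation}\label{eq:eta}
\frac{r}{4\Lambda}\min\Big\{1,\frac r\ell\Big\}\le\eta(r)\le\frac r\Lambda\min\Big\{1,\frac r\ell\Big\}.
\end{equation}

\section{BDDC spaces and scalings}\label{sec:bddc}

\subsection{Dual-primal spaces}

Let $V_\Gamma\subset V_0\times\dots\times V_N$ be the space of discrete harmonic functions. They are determined by their interface values and minimize $a$ for those values. An upper bound on $a$ can therefore be obtained from any finite element extension.

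In the construction of \cite{dgs13,source}, each subdomain also stores a copy of the trace of each neighbor. On $E_{ij}$ we write the copy of $u_i$ stored by $\Omega_j$ as $u_i+z^1$, and the copy of $u_j$ stored by $\Omega_i$ as $u_j-z^2$. The collection $z$ of these pairs $(z^1,z^2)$ is the \emph{defect}. An element of the unassembled space is thus a pair $w=(u,z)$ with $u\in V_\Gamma$. The two subdomains see the voltages
\[
g^\nu=\jump u+z^\nu,\qquad \nu=1,2,
\]
and the sum of the local Schur energies of \cite{source} is
\begin{equation}\label{eq:broken}
|w|_S^2=a(u)+\frac12\sum_E\Big(\|g^1\|_{L^2(E)}^2+\|g^2\|_{L^2(E)}^2\Big).
\end{equation}
We identify $u$ with $(u,0)$, for which \eqref{eq:broken} reduces to \eqref{eq:energy}.

A \emph{primal constraint} is any homogeneous linear condition on $z$. It need not be local. A set of constraints defines a subspace $Z$ of defects, of codimension $m$, and the space $\widetilde W=V_\Gamma\times Z$. We always require that only global constants have zero energy in $\widetilde W$. A node is \emph{primal} if all $z\in Z$ vanish there.

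\subsection{The preconditioners}

A \emph{scaling} is a linear map $X$ from defects to $V_\Gamma$. Its averaging operator is
\[
E_D(u,z)=u+Xz .
\]
Every projection onto $V_\Gamma$ has this form. Let $\widehat S$ and $\widetilde S$ be the matrices of the energy on $V_\Gamma$ and $\widetilde W$, modulo constants. The BDDC preconditioner is $M^{-1}=E_D\widetilde S^{-1}E_D^T$. We write $\lmax$ and $\kappa$ for the largest eigenvalue and the condition number of $M^{-1}\widehat S$.

\begin{definition}
A scaling is \emph{cellwise} if, for every $i\ge1$ and every defect $z$ supported at ordinary nodes of $E_{i0}$, the function $Xz$ vanishes at all interface nodes outside $\partial\Omega_i$.
\end{definition}

The blocks of a cellwise scaling may be dense, may have entries of any size and sign, and may depend on all data of the problem. The two standard choices are cellwise.

\smallskip\noindent\textbf{$\rho$-scaling.} At the ordinary nodes of $E_{ij}$,
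\[
(Xz)_i=\frac{\sigma_j}{\sigma_i+\sigma_j}z^1,\qquad (Xz)_j=-\frac{\sigma_i}{\sigma_i+\sigma_j}z^2 .
\]

\noindent\textbf{Deluxe scaling.} We use it with all cross nodes primal. Then $z=\sum_Ez_E$, with $z_E$ supported at the ordinary nodes of $E$. Let $V_E\subset V_\Gamma$ consist of the functions that vanish at all other interface nodes. Then
\begin{equation}\label{eq:deluxe}
-Xz_E\ \text{ is the minimizer of }\ |(v,z_E)|_S\ \text{ over }v\in V_E .
\end{equation}
This is the variational form of the usual weights $(S_{i,E}+S_{j,E})^{-1}S_{i,E}$, where $S_{i,E}$ is the block of the local Schur complement belonging to $E$.

\subsection{Technical results}

The first lemma collects algebraic facts that are essentially known; see \cite{ms,pd}.

\begin{lemma}\label{lem:alg}
All eigenvalues of $M^{-1}\widehat S$ are at least $1$, and $\lmax=\sup_{w\in\widetilde W}|E_Dw|_S^2/|w|_S^2$. For $\Lambda\ge1$, the number of eigenvalues above $\Lambda$ is the least number of further constraints that give $\lmax\le\Lambda$. If all cross nodes are primal, in particular if there are none, then $\kappa=\lmax$.
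\end{lemma}

\begin{proof}
Take adjoints in the energy inner product, modulo constants. Then $M^{-1}\widehat S=E_DE_D^*=I+TT^*$, where $T$ is the restriction of $E_D$ to the orthogonal complement of $V_\Gamma$. The map $(u,z)\mapsto z$ identifies this complement with $Z$. This gives the first statement, and the Courant--Fischer theorem for $T^*T$ gives the second.

For the last statement it suffices to show $\dim Z\le\dim V_\Gamma-2$, because $TT^*$ is then singular. An ordinary node carries two unknowns of $V_\Gamma$ and two defect values. A primal cross node carries at least two unknowns and no free defect value, so the inequality holds if there is such a node. Otherwise $\dim Z=\dim V_\Gamma-m$. The subdomainwise constants with $g^1=g^2=0$ form an $(N+1)$-dimensional space of zero energy, so $m\ge N\ge2$.
\end{proof}

Standard estimates lose a factor equal to the number of interfaces of a subdomain, and $\Omega_0$ can have $N$ of them. The lattice property of the Dirichlet integral avoids this loss.

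\begin{lemma}\label{lem:lattice}
If $v^E\in V_E$ for every interface $E$, then $a(\sum_Ev^E)\lesssim\sum_Ea(v^E)$.
\end{lemma}

\begin{proof}
Define $v_i\in V_i$ by the nodal values $\max_E(v_i^E)_+-\max_E(v_i^E)_-$, where $t_\pm=\max\{\pm t,0\}$. At an interface node at most one $v_i^E$ is nonzero, so $v_i$ has the same interface values as $\sum_Ev_i^E$. For any two nodes $x,y$,
\[
|v_i(x)-v_i(y)|^2\le4\max_E|v_i^E(x)-v_i^E(y)|^2\le4\sum_E|v_i^E(x)-v_i^E(y)|^2 .
\]
The Dirichlet integral over an element is comparable to $h^{d-2}$ times the sum of the squared differences of the vertex values. Sum over the elements.
\end{proof}

We turn to the geometry. For $0\le t\le H$, let $\mathcal S_i(t)$ be the union of the boundaries of the faces $F$ of $\Omega_i$ and of the convex sets $F\cap\{\dist(\cdot,\Omega_j)\le t\}$, $j\notin\{0,i\}$. Boundaries are taken in the hyperplane of $F$. By comparing volumes, only boundedly many cells lie within distance $H$ of $\Omega_i$. Hence, for $r\le H$,
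\begin{equation}\label{eq:cover}
\mathcal S_i(t)\text{ is covered by }O\big((H/r)^{d-2}\big)\text{ balls of radius }r .
\end{equation}
We call the lengths $r=2^{-k}H$, $k\ge0$, \emph{dyadic}. The remainder in \eqref{eq:IB} arises from
\begin{equation}\label{eq:dyadic}
\sum_{r\text{ dyadic},\ r\ge R_i/2}(H/r)^{d-2}\lesssim\cB_i .
\end{equation}

The next lemma shows that a thin cleft is locally a slab. We write $y=(y',y_d)$ and $Q(s)=\{|y'|<s,\ |y_d|<s\}$.

\begin{lemma}\label{lem:window}
Let $P$ be a closed $(d-1)$-dimensional cube of side $r\le H$ in a face of a cell $\Omega_A$, and put $s=\gamma r/224$. Suppose that another cell $\Omega_B$ satisfies $0<\dist(y,\Omega_B)\le\eta$ for all $y\in P$, where $\eta<\gamma s$. Choose coordinates centered at the center of $P$, with $P\subset\{y_d=0\}$ and $\Omega_A\subset\{y_d<0\}$. Then within $Q(3s)$,
\[
\overline\Omega_A=\{y_d\le0\},\qquad \overline\Omega_B=\{y_d\ge b(y')\}\quad\text{with }0<b\le\eta ,
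\]
and the closure of no other cell meets $Q(3s)$.
\end{lemma}

\begin{proof}
Let $K$ be $\overline\Omega_A$ or $\overline\Omega_B$. It contains a point within $\eta$ of each vertex of $P$. By convexity, for each $|q'|\le r/4$ it contains a point $q=(q',q_d)$ with $|q_d|\le\eta$, and we can take $q_d=0$ for $\Omega_A$. Since $K$ contains a ball of radius $\gamma H$, it also contains a point $p$ with $|p_d|\ge\gamma H$ and $|p|\le3H$.

Put $\theta=8s/(\gamma H)\le1/2$. For $|y'|\le4s$, the vector $q'=(y'-\theta p')/(1-\theta)$ satisfies $|q'|\le56s/\gamma=r/4$. The point $\theta p+(1-\theta)q\in K$ has first coordinates $y'$. Its last coordinate has the sign of $p_d$ and modulus at least $8s-\eta\ge4s$. By convexity along vertical lines, $\overline\Omega_A$ contains the lower half of $Q(4s)$, and $\overline\Omega_B$ contains one of the sets $Q(4s)\cap\{\pm y_d\ge\eta\}$. The sign is $+$ because the cells are disjoint. As $\overline\Omega_B$ is convex and misses $P$, it has the stated form.

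Suppose that the closure of a third cell contains a point of $Q(3s)$. Shrinking its inscribed ball towards that point by the factor $s/(2H)$ gives a ball of diameter $\gamma s$ in that cell and in $Q(4s)$. Such a ball does not fit in the slab $0\le y_d\le\eta$.
\end{proof}

The last lemma transfers an extracellular function to a cell. Let $\Sigma_i$ be the set of points of $\Omega_0$ that are strictly closer to $\Omega_i$ than to any other cell. These sets are disjoint.

\begin{lemma}\label{lem:stretch}
There are $c_1>0$ and $C_1\ge1$ with the following property. Let $i\ge1$, $x\in\partial\Omega_i$, $r\le c_1H$, $B=B(x,r)$ and $B^*=B(x,C_1r)$. Let $\psi$ be supported in $B$, with $0\le\psi\le1$ and $|\nabla\psi|\lesssim1/r$. Denote means over $\partial\Omega_i\cap B$ by a bar. Then there is a domain $D$ with $\Omega_i\cap B\subset D\subset\Omega_i\cap B^*$ such that
\begin{equation}\label{eq:poincare}
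|\psi(U-\overline U)|_{H^1(\Omega_i)}^2+r^{-1}\|\psi(U-\overline U)\|_{L^2(\partial\Omega_i)}^2\lesssim|U|_{H^1(D)}^2\qquad\forall\,U\in H^1(D).
\end{equation}
If moreover $\delta\ge\eta$ on $\partial\Omega_i\cap B^*$, where $0<\eta\le r$, then each $u_0\in V_0$ agrees on $\partial\Omega_i\cap B$ with some $U\in H^1(D)$ satisfying
\begin{equation}\label{eq:stretch}
|U|_{H^1(D)}^2\lesssim\frac r\eta\,|u_0|_{H^1(\Sigma_i\cap B^*)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be the unit vector from $o_i$ to $x$. Over the disc of radius $\gamma H/2$ centered at $o_i$ and orthogonal to $e$, the upper boundary of $\Omega_i$ is a concave graph with Lipschitz constant at most $2/\gamma$. Let $G$ be its part over the concentric disc of radius $r$. With $r'=(1+2/\gamma)r$, set
\[
D=\{y-te:\ y\in G,\ 0<t<r'\}.
\]
For small $c_1$ and large $C_1$ the inclusions hold. The domain $D$ is a uniformly bi-Lipschitz image of a cylinder of size $r$, so \eqref{eq:poincare} follows from the scaled Poincar\'e and trace inequalities.

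Under the further hypothesis, the layer $\{y+te:\ y\in G,\ 0<t<\eta/3\}$ lies in $\Sigma_i\cap B^*$. Define $U(y-te)=u_0\big(y+\frac{\eta t}{3r'}e\big)$. In coordinates that flatten $G$, this stretching multiplies the tangential part of the Dirichlet integral by $3r'/\eta$ and the normal part by $\eta/(3r')\le1$.
\end{proof}

\section{Bounds for the averaging operator}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are constants $c,C,\Lambda_0>0$ such that the following holds for all $\tau>0$ and $\Lambda\ge\Lambda_0$.
\begin{itemize}
\item[(a)] If a BDDC method with a cellwise scaling and $m$ primal constraints has $\lmax\le\Lambda$, then
\[
m\ge c\,\cI(\Lambda)-C\,\cB(\Lambda).
\]
This remains true if $h$ is replaced, in the definitions of $\cI$ and $\cB$, by any number in $[h,H]$.
\item[(b)] There is a set of
\[
m\le C\big(\cI(\Lambda)+\cB(\Lambda)\big)
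\]
constraints, each a nodal value or a mean over part of an interface, for which deluxe scaling gives $\kappa=\lmax\le\Lambda$.
\end{itemize}
\end{theorem}

Since $\Lambda$ may be multiplied by a constant in \eqref{eq:IB}, it suffices to prove (a) under the hypothesis $\lmax\le c\Lambda$, and (b) with the conclusion $\lmax\lesssim\Lambda$ for all $\Lambda\ge1$.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The proof uses $h$ only as an upper bound for the element diameters, which justifies the last sentence of (a).

\smallskip\noindent\emph{Step 1: thin pieces of membrane.}
Consider the dyadic $r<H$ with $\gamma r/224\ge16h$. If there are none, then $H\lesssim h$ and $\cI\lesssim\cB$, and there is nothing to prove. Otherwise let
\[
Y_{i,r}=\{x\in\partial\Omega_i:\ r/2<R(x)\le r\},
\]
with $r/2$ replaced by $0$ for the smallest $r$. Since $R>0$ almost everywhere on $E_{i0}$,
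\begin{equation}\label{eq:layers}
\int_{E_{i0}}(h+R)^{1-d}\,ds\lesssim1+\sum_r|Y_{i,r}|\,r^{1-d}.
\end{equation}
The set $Y_{i,r}$ is empty unless $r\ge R_i/2$. It has the form $\{t<\delta\le\eta(r)\}$, with $t=\eta(r/2)$ or $t=0$.

Tile the hyperplane of each face $F$ of $\Omega_i$ by closed cubes of side $r$. Keep those that meet $Y_{i,r}\cap F$ and miss $\mathcal S_i(t)\cup\mathcal S_i(\eta(r))$. A kept cube is connected, so it lies in the interior of $F$, in $Y_{i,r}$, and entirely within distance $\eta(r)$ of a single other cell. The kept cubes on $\partial\Omega_i$, of all sizes, have disjoint relative interiors. By \eqref{eq:cover}, \eqref{eq:dyadic} and \eqref{eq:layers}, the total number of kept cubes is at least $c\,\cI-C\cB$.

By \eqref{eq:eta}, $\eta(r)\le r/\Lambda$. For large $\Lambda_0$, Lemma~\ref{lem:window} therefore applies to every kept cube. It provides an ordered pair of cells $(A,B)$ and a cylinder $Q(s)$.

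\smallskip\noindent\emph{Step 2: two colors.}
Color the cells red or blue independently and with equal probability. A given cube has $A$ red and $B$ blue with probability $1/4$. Fix a coloring for which at least a quarter of the cubes have this property, and discard the other cubes. Denote the remaining cylinders by $Q_1,\dots,Q_n$ and their data by $s_k,\eta_k,b_k$. Then $n\ge c\,\cI-C\cB$.

These cylinders are disjoint. Indeed, if $Q_k$ meets $Q_l$ and $s_l\le s_k$, the center of $Q_l$ lies in the threefold enlargement of $Q_k$. It also lies on a red cell. By Lemma~\ref{lem:window} it then lies in the interior of the $k$-th cube, on the same cell, so $l=k$.

Put $\omega_k=s_k^{d-2}\min\{\ell,s_k\}$. By \eqref{eq:eta},
\begin{equation}\label{eq:softstiff}
\ell\,\eta_ks_k^{d-3}\lesssim\frac{\omega_k}\Lambda,\qquad
\frac{\ell\,s_k^{d-1}}{\eta_k}\gtrsim\Lambda\,\omega_k .
\end{equation}
The left-hand sides are the orders of the energies of an even and of an odd bump in the cleft.

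\smallskip\noindent\emph{Step 3: two functionals.}
Use the coordinates of $Q_k$. For a function $f$ of $y'$, let $\mu_k(f)$ be its mean over $|y'|<s_k/4$ minus its mean over $s_k/2<|y'|<s_k$. For $v\in V_\Gamma$, apply this to the extracellular trace on the red and on the blue wall of the cleft:
\[
\alpha_k(v)=\mu_k\big(v_0(\cdot,0)\big),\qquad \beta_k(v)=\mu_k\big(v_0(\cdot,b_k(\cdot))\big).
\]
On the red wall $v_0=v_A-\jump v$, and $\mu_k$ annihilates constants. The Poincar\'e and trace inequalities on the lower half of $Q_k$ give
\[
\alpha_k(v)^2\lesssim s_k^{2-d}|v_A|_{H^1(\Omega_A\cap Q_k)}^2+s_k^{1-d}\|\jump v\|_{L^2(E_{A0}\cap Q_k)}^2 .
\]
Integration along vertical segments across the cleft gives
\[
(\alpha_k(v)-\beta_k(v))^2\lesssim\eta_ks_k^{1-d}|v_0|_{H^1(\Omega_0\cap Q_k)}^2 .
\]
Write $|\xi|_\omega^2=\sum_k\omega_k\xi_k^2$ for $\xi\in\mathbb R^n$. Summing over the disjoint cylinders and using \eqref{eq:softstiff}, we obtain
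\begin{equation}\label{eq:functionals}
|\alpha(v)|_\omega^2\lesssim|v|_S^2,\qquad |\alpha(v)-\beta(v)|_\omega^2\lesssim\Lambda^{-1}|v|_S^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: two test functions.}
Since $s_k\ge16h$, there is a continuous piecewise linear function $\phi_k$ on $\Omega$ with $0\le\phi_k\le1$ and $|\nabla\phi_k|\lesssim1/s_k$, equal to $1$ for $|y|\le s_k/4$ and to $0$ for $|y|\ge s_k/2$. For $\xi\in\mathbb R^n$ put $\phi=\sum_k\xi_k\phi_k$. Let $z_{\rm r}$ be the defect with $z^1=z^2=\phi$ on the membranes of the red cells and zero elsewhere. Define $z_{\rm b}$ in the same way for the blue cells. Both are supported at ordinary nodes.

Suppose that $n>2m$. Then there is $\xi\ne0$ with $z_{\rm r}\in Z$ and $z_{\rm b}\in Z$. We define two elements of $\widetilde W$ through their interface values.

The first is $w=(u,z_{\rm r}+z_{\rm b})$, with $u_0=\phi$ and $u_i=0$ for $i\ge1$. It has $g^1=g^2=0$. Since $|\Omega_0\cap Q_k|\lesssim\eta_ks_k^{d-1}$, \eqref{eq:softstiff} gives
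\[
|w|_S^2\lesssim\Lambda^{-1}|\xi|_\omega^2 .
\]

The second is $w'=(u',z_{\rm r})$, with $u_i'=-\sum_{s_k\ge\ell}\xi_k\phi_k$ on the red cells and $u_i'=0$ on all other subdomains. Its voltages $g^1,g^2$ equal $\sum_{s_k<\ell}\xi_k\phi_k$ on the red membranes and vanish elsewhere. Hence
\[
|w'|_S^2\lesssim\sum_{s_k\ge\ell}\ell s_k^{d-2}\xi_k^2+\sum_{s_k<\ell}s_k^{d-1}\xi_k^2=|\xi|_\omega^2 .
\]

Because $X$ is cellwise, $Xz_{\rm b}$ vanishes on the red walls in the cylinders and $Xz_{\rm r}$ vanishes on the blue walls. Also $\alpha(u)=\xi$ and $u_0'=0$. Therefore
\[
\alpha(E_Dw)=\xi+\alpha(Xz_{\rm r}),\qquad \alpha(E_Dw')=\alpha(Xz_{\rm r}),\qquad \beta(E_Dw')=0 .
\]
Eliminating the unknown term $\alpha(Xz_{\rm r})$ yields
\[
\xi=\alpha(E_Dw)-(\alpha-\beta)(E_Dw').
\]
By \eqref{eq:functionals} and Lemma~\ref{lem:alg},
\[
|\xi|_\omega^2\lesssim\lmax\big(|w|_S^2+\Lambda^{-1}|w'|_S^2\big)\lesssim\frac\lmax\Lambda\,|\xi|_\omega^2 .
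\]
This is impossible if $\lmax\le c\Lambda$ with $c$ small. In that case $m\ge n/2$, which proves (a).
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: the constraints.}
Fix an interface $E=E_{ij}$. If $E$ is a membrane, set
\[
r_*(x)=\min_{y\in\partial\Omega_i}\big(R(y)+|x-y|\big).
\]
If $E$ is a junction, let $r_*(x)$ be the distance from $x$ to the subdomains other than $\Omega_i$ and $\Omega_j$. In both cases $r_*$ is $1$-Lipschitz and at most $2H$ on $E$. It vanishes at the cross nodes of $E$ and on $\partial\Omega_i\setminus E$, and for a junction also on $\partial\Omega_j\setminus E$.

Make all nodes of $E$ with $r_*\le4h$ primal. On $E$, every defect is then supported in $E^*=E\cap\{r_*\ge3h\}$.

Let $\varepsilon=\frac12\min\{c_1,1/C_1\}$. Choose a maximal family of points $x_k\in E^*$ such that, with $r_k=\varepsilon r_*(x_k)$, the balls $B(x_k,r_k/8)$ are disjoint. As in the Whitney covering lemma, the Lipschitz property of $r_*$ has the following consequences. The balls $B(x_k,r_k/2)$ cover $E^*$. The balls $B_k^*=B(x_k,C_1r_k)$ have bounded overlap. There are functions $\psi_k$ supported in $B_k=B(x_k,r_k)$, with $0\le\psi_k\le1$, $|\nabla\psi_k|\lesssim1/r_k$ and $\sum_k\psi_k=1$ on $E^*$. We impose the constraints
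\[
\int_{E\cap B_k}z^1\,ds=0\qquad\text{for all }k .
\]

\smallskip\noindent\emph{Step 2: their number.}
The number of constraints on $E$ is at most a constant times
\[
\int_E(h+r_*)^{1-d}\,ds .
\]
A junction is a flat convex set. Each of its two cells contains the convex hull of this set and a ball of radius $\gamma H$, so $r_*\gtrsim\dist(\cdot,\partial E)$ on $E$. In this case $R_i=h$, and the integral is $O(\cB_i)$.

For a membrane, the integral is at most a constant times $\sum_rr^{1-d}|E\cap\{r_*\le r\}|$, summed over the dyadic $r\ge h$. Only terms with $r\ge R_i/2$ are nonzero. Suppose that $r_*(x)\le r<R(x)$. Then some $y\in\partial\Omega_i$ has $R(y)\le r$ and $|x-y|\le r$. The points $x$ and $y$ are joined on $\partial\Omega_i$ by a path of length $O(r)$, and this path meets $\mathcal S_i(\eta(r))$. By \eqref{eq:cover},
\[
|E\cap\{r_*\le r\}|\le|E\cap\{R\le r\}|+CrH^{d-2}.
\]
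By \eqref{eq:dyadic}, the sum is at most a constant times $\int_E(h+R)^{1-d}\,ds+\cB_i$. Each cell has boundedly many interfaces, so $m\lesssim\cI+\cB$.

\smallskip\noindent\emph{Step 3: reduction to one interface.}
Let $w=(u,z)\in\widetilde W$. Then $w-E_Dw=\sum_E(-Xz_E,z_E)$. The voltages of the term with index $E$ vanish on all other interfaces. Lemma~\ref{lem:lattice} and \eqref{eq:deluxe} therefore give
\begin{equation}\label{eq:reduce}
|w-E_Dw|_S^2\lesssim\sum_E\ \min_{v\in V_E}|(v,z_E)|_S^2 .
\end{equation}
Since $z^2-z^1=g^2-g^1$, it suffices to find for each $E$ some $v\in V_E$ for which we can bound
\begin{equation}\label{eq:goal}
a(v)+\|\jump v+z^1\|_{L^2(E)}^2 .
\end{equation}

We construct $v$ with $v_0=0$ and with cell components in $H^1$, supported in $\bigcup_kB_k$. This is enough, for the following reason. Apply the Scott--Zhang operator \cite{sz} in the cells, using boundary facets at boundary nodes and the same facets on both sides of a junction. This operator is stable in the $H^1$ seminorm, and it acts on traces as a local $L^2$-stable projection, which fixes $z^1$. So \eqref{eq:goal} grows by at most a constant factor. Since $r_*>h$ on each $B_k$, the resulting interface values are those of a function in $V_E$.

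\smallskip\noindent\emph{Step 4: the local estimate.}
Let $T_kf=\psi_k(f-\overline f_k)$, where $\overline f_k$ is the mean of $f$ over $E\cap B_k$. The constraints give, on $E$,
\begin{equation}\label{eq:split}
z^1=\sum_kT_kz^1=\sum_k\big(T_kg^1-T_ku_i+T_ku_j\big).
\end{equation}
By bounded overlap, $\|\sum_kT_kg^1\|_{L^2(E)}\lesssim\|g^1\|_{L^2(E)}$.

On a junction, take $v_i=\sum_kT_ku_i$ and $v_j=\sum_kT_ku_j$. Then $\jump v+z^1=\sum_kT_kg^1$. By \eqref{eq:poincare}, the quantity \eqref{eq:goal} is at most a constant times
\[
\ell|u_i|_{H^1(\Omega_i)}^2+\ell|u_j|_{H^1(\Omega_j)}^2+\|g^1\|_{L^2(E)}^2 .
\]

On a membrane, $R\ge r_*(x_k)/2\ge r_k$ on $\partial\Omega_i\cap B_k^*$, so $\delta\ge\eta(r_k)$ there. Let $U_k$ be the function that Lemma~\ref{lem:stretch} associates with $u_0$, and let $D_k$ be its domain. By \eqref{eq:stretch} and \eqref{eq:eta},
\begin{equation}\label{eq:Uk}
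\min\{\ell,r_k\}\,|U_k|_{H^1(D_k)}^2\lesssim\Lambda\,\ell\,|u_0|_{H^1(\Sigma_i\cap B_k^*)}^2 .
\end{equation}
Take
\[
v_i=\sum_kT_ku_i-\sum_{r_k\ge\ell}T_kU_k,\qquad\text{so that}\qquad
\jump v+z^1=\sum_kT_kg^1+\sum_{r_k<\ell}T_kU_k .
\]
By \eqref{eq:poincare}, the term $T_kU_k$ contributes to \eqref{eq:goal} at most a constant times $\ell|U_k|_{H^1(D_k)}^2$ if $r_k\ge\ell$, and $r_k|U_k|_{H^1(D_k)}^2$ if $r_k<\ell$. Both are bounded by \eqref{eq:Uk}. By bounded overlap, \eqref{eq:goal} is at most a constant times
\[
\ell|u_i|_{H^1(\Omega_i)}^2+\Lambda\,\ell\,|u_0|_{H^1(\Sigma_i)}^2+\|g^1\|_{L^2(E)}^2 .
\]

The sets $\Sigma_i$ are disjoint, so \eqref{eq:reduce} gives $|w-E_Dw|_S^2\lesssim\Lambda|w|_S^2$. If $|w|_S=0$, all terms on the right of \eqref{eq:split} vanish. Then $z=0$ and $u$ is a global constant, so the constraints are admissible. All cross nodes are primal, and Lemma~\ref{lem:alg} gives $\kappa=\lmax\lesssim\Lambda$.
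\end{proof}

\subsection{Consequences}

Together with Lemma~\ref{lem:alg}, the theorem counts the large eigenvalues.

\begin{corollary}
Let Assumption~\ref{ass} hold and $\Lambda\ge\Lambda_0$. With a cellwise scaling and $m$ constraints, at least $c\,\cI(\Lambda)-C\cB(\Lambda)-m$ eigenvalues exceed $\Lambda$. With deluxe scaling and all cross nodes primal, at most $C(\cI(\Lambda)+\cB(\Lambda))$ eigenvalues exceed $\Lambda$.
\end{corollary}

For clefts of uniform width, the remainder can be absorbed.

\begin{corollary}\label{cor:uniform}
Let Assumption~\ref{ass} hold and $h\le\bar\delta\le H$. Suppose that $\delta(x)\le\bar\delta$ on a subset of $\Gamma_0$ of measure at least $c_0NH^{d-1}$. For $q\ge1$ put
\[
H_q=Hq^{-1/(d-1)},\qquad \Phi=\frac{H_q^2}{\bar\delta\,(H_q+\ell)} .
\]
Every method with a cellwise scaling and at most $qN$ constraints has $\lmax\gtrsim1+\Phi$. If in addition the cells are at least $c_0\bar\delta$ apart and $q\ge q_0$, then the infimum of $\kappa$ over these methods is $\sim1+\Phi$, and deluxe scaling attains this order. The constants, including $q_0$, also depend on $c_0$.
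\end{corollary}

\begin{proof}
A direct computation gives $H_q\le\Phi\bar\delta+\sqrt{\Phi\ell\bar\delta}\le2H_q$. Let $K\ge4$ be a large constant.

For the lower bound take $\Lambda=\Phi/K$. We may assume $\Lambda\ge\Lambda_0\ge1$, since $\lmax\ge1$. The number $r_0=\Lambda\bar\delta+\sqrt{\Lambda\ell\bar\delta}$ lies in $[h,2H_q/\sqrt K]$. Use Theorem~\ref{thm:main}(a) with $r_0$ in place of $h$, and put $p=H/r_0\ge\frac12\sqrt K\,q^{1/(d-1)}$. Then $\cI\gtrsim Np^{d-1}$ and $\cB\lesssim Np^{d-2}\log(2+p)$. For large $K$ we get $c\,\cI-C\cB>qN$, so $\lmax>\Lambda$.

For the upper bound take $\Lambda=\Lambda_0+K\Phi$. Then $R\gtrsim\min\{H,\sqrt KH_q\}$ everywhere. Theorem~\ref{thm:main}(b) uses at most $CN(1+qK^{-(d-1)/2})$ constraints, which is at most $qN$ for large $K$ and $q_0$. There are no cross nodes, so $\kappa=\lmax$ for every method.
\end{proof}

\begin{remark}
For the separated cells of Corollary~\ref{cor:uniform}, a bounded condition number requires of order
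\[
1+\Big(H\big/\sqrt{\bar\delta(\bar\delta+\ell)}\Big)^{d-1}
\]
constraints per cell, and this many suffice. If the clefts are a few elements wide and $\ell\lesssim h$, this is a fixed fraction of all interface unknowns. The conclusion applies in particular to adaptively chosen constraints.
\end{remark}

\section{A planar example and a scaling across the cleft}\label{sec:square}

Consider an $n\times n$ array of square cells of side $H$, $n\ge2$, separated by straight clefts of width $\delta\le H$ and surrounded by a square frame of extracellular fluid of thickness $H$. All conductivities are equal. The mesh is a uniform mesh of right isosceles triangles with legs parallel to the cell sides, and $h\le H/16$. The primal constraints are the values at the cell corners. Put $L=1+\log(H/h)$.

For two cells $A,B$ facing each other, identify the two walls of the cleft by reflection, and let $z_A,z_B$ be the defects on them. The \emph{mirror scaling} is defined on the wall of $A$ by
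\begin{equation}\label{eq:mirror}
(Xz)_A=\tfrac12(z_A^1-z_B^1),\qquad (Xz)_0=-\tfrac12(z_A^2+z_B^2),
\end{equation}
and symmetrically on the wall of $B$. On a wall facing the frame, the terms with index $B$ are omitted. Omitting them everywhere gives $\rho$-scaling. Formula \eqref{eq:mirror} sends the odd part of the defect to the cells and the even part to the cleft. It is not cellwise.

\begin{theorem}\label{thm:square}
In this setting, with absolute constants,
\[
\kappa\sim\frac H\delta\Big(L+\frac\ell h\Big)\quad\text{for $\rho$-scaling},\qquad
\kappa\lesssim L\Big(L+\frac\ell h\Big)\quad\text{for the mirror scaling}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:alg}, $\kappa=\lmax$. By Scott--Zhang interpolation, finite element boundary values may be extended by $H^1$ functions. We call the Dirichlet integral of an extension its \emph{cost}.

We use three standard facts on a square $D$ of side at most $H$; see \cite{tw,widlund}. First, a finite element function $v$ satisfies $\|v-\overline v\|_{L^\infty(D)}^2\lesssim L|v|_{H^1(D)}^2$, where $\overline v$ is its mean. For the other two, let $f$ be a finite element function on a side $F$, and let $Jf$ be $f$ minus its linear interpolant at the endpoints. Let $\|Jf\|_{00}^2$ be the least cost of an extension of $Jf$ that vanishes on the other three sides. Then
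\begin{equation}\label{eq:edge}
\|Jf\|_{00}^2\lesssim L^2|U|_{H^1(D)}^2\quad\text{if }U|_F=f,\qquad\quad
\|Jf\|_{00}^2\lesssim\frac Lh\|f\|_{L^2(F)}^2 .
\end{equation}
The first of these is the edge lemma. For the second, set the endpoint values of both $f$ and its linear interpolant to zero. The former then has cost $O(h^{-1}\|f\|_{L^2(F)}^2)$. The latter has cost $O(L\max|f|^2)$, and $\max|f|^2\lesssim h^{-1}\|f\|_{L^2(F)}^2$.

\smallskip\noindent\emph{Lower bound for $\rho$-scaling.}
Let $u=\varphi$ on one cell and $u=0$ elsewhere. Let $z^1=z^2=-\varphi$ at the boundary nodes of this cell other than the corners, and $z=0$ elsewhere. For $\varphi=1$, the voltages are supported next to the corners and $|w|_S^2\sim h$. As a second choice, let $\varphi$ interpolate
\[
\min\Big\{1,\ \frac{\log(1+t/h)}{\log(1+H/(4h))}\Big\},
\]
where $t$ is the distance to the corners. Then $g^1=g^2=0$ and $|w|_S^2\lesssim\ell/L$. In both cases $(E_Dw)_0$ equals $1/2$ on the middle third of one wall of a cleft and $0$ on the opposite wall. Hence $|E_Dw|_S^2\gtrsim\ell H/\delta$.

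\smallskip\noindent\emph{Upper bound for $\rho$-scaling.}
On all of $\partial\Omega_i$,
\[
(E_Dw)_i=\tfrac12(u_i+u_0+g^1),\qquad (E_Dw)_0=\tfrac12(u_i+u_0-g^2),
\]
so $\jump{E_Dw}=\frac12(g^1+g^2)$. Extending $g^\nu$ by zero nodal values costs $O(h^{-1}\|g^\nu\|_{L^2(\Gamma_0)}^2)$. Stretching the layer of thickness $\delta/2$ around $\Omega_i$, as in Lemma~\ref{lem:stretch}, extends $u_0$ into $\Omega_i$ at cost $O(\frac H\delta|u_0|_{H^1(\Sigma_i)}^2)$.

It remains to extend the traces of the $u_i$ into $\Omega_0$. Let $\overline u_i$ be the cell means. Reflect $u_i-\overline u_i$ into the same layer and cut it off there. By the trace inequality, this costs $O(\frac H\delta|u_i|_{H^1(\Omega_i)}^2)$. Interpolate the constants $\overline u_i$ linearly across the clefts and bilinearly on their crossings, and continue constantly across the frame. This costs $O(\frac H\delta\sum|\overline u_A-\overline u_B|^2)$, summed over facing cells. At a corner, $u_i=u_0+g^1$. Apply the $L^\infty$ estimate in $\Omega_A$, in $\Omega_B$ and in a square $D$ of side $\delta$ at one end of their cleft. This gives
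\[
|\overline u_A-\overline u_B|^2\lesssim L\big(|u_A|_{H^1(\Omega_A)}^2+|u_B|_{H^1(\Omega_B)}^2+|u_0|_{H^1(D)}^2\big)+h^{-1}\|g^1\|_{L^2(\partial\Omega_A\cup\partial\Omega_B)}^2 .
\]
Multiplying all costs by $\ell$ and summing proves the bound.

\smallskip\noindent\emph{The mirror scaling.}
Consider a cleft $K=(0,H)\times(0,\delta)$, and let $u_0^A,u_0^B$ be the traces of $u_0$ on its walls. On the wall of $A$,
\[
\jump{E_Dw}=\tfrac12\big(g_A^1+g_A^2+g_B^2-g_B^1\big),
\]
so only $a(Xz)$ has to be estimated. The defects vanish at the corners, hence
\begin{align*}
z_A^1-z_B^1&=J(g_A^1-g_B^1)-J(u_A-u_B)+J(u_0^A-u_0^B),\\
z_A^2+z_B^2&=J(g_A^2+g_B^2)-J(u_A+u_B)+J(u_0^A+u_0^B).
\end{align*}
In each line, \eqref{eq:edge} bounds the first two terms in $\|\cdot\|_{00}$.

The first line must be extended into a cell. The function $u_0(x,y)-u_0(x,\delta-y)$ for $y<\delta/2$, continued by zero, extends $u_0^A-u_0^B$ to $(0,H)^2$. So \eqref{eq:edge} gives $\|J(u_0^A-u_0^B)\|_{00}^2\lesssim L^2|u_0|_{H^1(K)}^2$.

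The second line must be extended into $K$, with the same values on both walls and zero values on the two ends. For the first two terms, restrict an extension on $(0,H)^2$ to $y<\delta/2$ and reflect it evenly. For the third term, let $p(x)$ be the linear interpolant of $u_0^A+u_0^B$, and start from
\[
U(x,y)=u_0(x,y)+u_0(x,\delta-y)-p(x),
\]
which has the right values on the walls. The squared difference of the means of $u_0$ over the two end squares of $K$ is $O(\frac H\delta|u_0|_{H^1(K)}^2)$. Together with the $L^\infty$ estimate on these squares, this gives
\[
|p|_{H^1(K)}^2=\frac\delta H|p(H)-p(0)|^2\lesssim\frac\delta H\Big(\frac H\delta+L\Big)|u_0|_{H^1(K)}^2\lesssim L\,|u_0|_{H^1(K)}^2 .
\]
On the end $x=0$ we have $U=J\big(u_0(0,\cdot)+u_0(0,\delta-\cdot)\big)$. By \eqref{eq:edge} on the end square, these values can be removed at cost $O(L^2|u_0|_{H^1(K)}^2)$ without changing the values on the walls. The end $x=H$ is treated in the same way.

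For a wall facing the frame, $z^\nu=J(g^\nu-u_A+u_0)$, and \eqref{eq:edge} applies in the cell and in the adjacent square of the frame. All these extensions have bounded overlap, so $a(Xz)\lesssim(L^2+L\ell/h)|w|_S^2$.
\end{proof}

\begin{remark}
For $\ell\le h\sim\delta$, every cellwise scaling with a bounded number of constraints per cell has $\kappa\gtrsim H/h$ by Corollary~\ref{cor:uniform}, whereas the mirror scaling has $\kappa\lesssim L^2$. For $\delta=H$, $\rho$-scaling has $\kappa\sim L+\ell/h$. Thus the growth with $\tau/h$ allowed by \eqref{eq:source}, which was not observed in the experiments of \cite{source}, does occur, even without thin clefts.
\end{remark}

\section{Conclusions}\label{sec:concl}

With one subdomain per cell, a cellwise scaling cannot tell whether a mismatch on one wall of a cleft comes with the same mismatch on the other wall. The two cases need different corrections, and the coarse space has to make up the difference. Under Assumption~\ref{ass}, Theorem~\ref{thm:main} gives the size of that coarse space up to constants and the remainder $\cB$. Within this accuracy, no cellwise scaling improves on deluxe scaling, and no choice of constraints improves on local averages and nodal values.

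Several questions remain open. The remainder can dominate the main term, especially for touching cells in three dimensions. The constants depend on the aspect ratio of the cells and on the conductivity contrast. The lower bounds concern eigenvalues and not iteration counts. Finally, the mirror scaling has been analyzed only for the planar array of Section~\ref{sec:square}, and it has not been tested numerically.

\end{document}
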